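# Bayesian Rate Estimation without Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the second order expansion, found by Auconi, Codello, Burioni and Caldarelli, of the posterior mean, variance and skewness of a Poisson log-rate under a geometric Brownian prior. One integration by parts yields an exact identity for each of the three cumulants. The nonlinear corrections then reduce to two integrals of exponentials, and the shape corrections to a geometric series, which gives the kernels in closed form. No Langevin equation, diagrams or computer algebra are needed. The expansion, originally formal, comes with a remainder bound, and the scaling relation that orders its terms is proved for the nonlinear estimator itself.

---

Bayesian field theory treats the posterior of an unknown function as a Gibbs measure and expands it around the maximum *a posteriori* (MAP) curve [1]. For a rate of events that follows a geometric Brownian motion [2], Auconi *et al.* [3] carried this expansion to second order in the Gaussian variance $\nu$. They found that the nonlinearity adds $\nu^2/9$ to the variance, whereas the shape of the MAP curve contributes already at order $\nu^{3/2}$.

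Their derivation introduces a fictitious time and iterates a stochastic partial differential equation. It leads to eleven diagrams, with loop integrals evaluated by computer algebra. Ordinary equilibrium diagrams would remove the fictitious time [4], but the mean would still be a sum of two-loop graphs with vertices up to fifth order.

In this paper we avoid both expansions. We first write exact identities for the cumulants, in which the non-Gaussian part of the variance and the skewness are already of order $\nu^2$. It then suffices to evaluate them at leading order.

Integration by parts combined with moment bounds is an established way to justify perturbation series [5,6]. For posteriors, the closest argument we know is that of Dehaene and Barthelmé [7]. It concerns one variable and a uniformly convex potential, which is not available here. Our variable $x+z$ below is a control variate of the kind used in Refs. [8,9]. The expansion and the scaling relation are due to Ref. [3]. From that work we also borrow two ideas: to recover the mean from the higher moments, and to compare the MAP curve with a linear smoother.

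## The rate estimation problem

Events $D=(t_1,\dots,t_n)$, with $n\ge1$, are recorded in a window $I=[t_-,t_+]$ of length $T$. We estimate the rate at time $0$, whose distance from the nearer border is $\ell$. Time integrals run over $I$ unless otherwise indicated.

The events form a Poisson process of rate $r_t=e^{s_t}$, where $ds=\sigma\,dW-\sigma^2dt/2$ and the initial value has a flat prior. Let $\mathcal W$ be the law of a driftless Brownian motion of volatility $\sigma$ started from Lebesgue measure. The posterior is

$$
p(ds\,|\,D)\propto\exp\Big[\tfrac12(s_{t_-}-s_{t_+})+\sum_i s_{t_i}-\int e^{s_t}dt\Big]\,\mathcal W(ds).\tag{1}
$$

## Classical solution

The MAP curve is the weak solution, with Neumann conditions, of

$$
-\sigma^{-2}\ddot s^*+e^{s^*}=\sum_i\delta_{t_i}+\tfrac12(\delta_{t_-}-\delta_{t_+}).\tag{2}
$$

Set $a_t\equiv e^{s^*_t}$ and $x\equiv s-s^*$. By the Cameron–Martin formula, substituting $x+\phi$ for the path, with $\phi$ Lipschitz, multiplies $\mathcal W(dx)$ by $\exp[-\sigma^{-2}\int\dot\phi\,dx-\frac12\sigma^{-2}\int\dot\phi^2dt]$. Taking $\phi=s^*$ and using Eq. (2) gives

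$$
p(dx\,|\,D)\propto\exp\Big[-\int a_tR(x_t)\,dt\Big]\,\mathcal W(dx),\qquad R(x)\equiv e^x-1-x\ge0.\tag{3}
$$

Brackets denote averages under Eq. (3). We allow $a$ to be any positive continuous function, so the homogeneous case of constant $a$ is included.

## Equilibrium fluctuations

Let $\Gamma_{t,t'}>0$ be the Neumann Green function of $-\sigma^{-2}\partial_t^2+a_t$, and define

$$
P_{t,t'}\equiv\Gamma_{t,t'}\,a_{t'},\qquad z_t\equiv\int P_{t,t'}\,R(x_{t'})\,dt'\ge0.\tag{4}
$$

The operator maps the constant $1$ to $a$. Hence $\int P_{t,t'}dt'=1$, and $P$ is an averaging kernel.

Let $\nabla_t$ be the derivative along the shift $x\to x+\theta\,\Gamma_{t,\cdot}$, so that $\nabla_tx_{t'}=\Gamma_{t,t'}$. To first order in $\theta$, the Cameron–Martin exponent of this shift is $-\theta\,(x-Px)_t$, and the exponent in Eq. (3) changes by $-\theta\,[P(e^x-1)]_t$. The sum is $-\theta\,(x_t+z_t)$. Since a change of variables leaves an integral unchanged,

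$$
\langle(x_t+z_t)\,F\rangle=\langle\nabla_tF\rangle.\tag{5}
$$

Integrability is checked in Appendix A. Write $m_t$ for the mean of $x_t$ and $\kappa_t$ for its third cumulant. The choices $F=1$, $F=x_t-z_t$ and $F=(x_t-m_t)^2$ give the exact identities

$$
m_t=-\langle z_t\rangle,\tag{6}
$$

$$
\operatorname{Var}x_t=\Gamma_{t,t}+\operatorname{Var}z_t-\int P_{t,t'}\Gamma_{t,t'}\,\langle e^{x_{t'}}-1\rangle\,dt',\tag{7}
$$

$$
\kappa_t=-\operatorname{Cov}\big[(x_t-m_t)^2,\,z_t\big].\tag{8}
$$

The only estimate we need on the posterior is that the field has its Gaussian size. If $\gamma\equiv\max\Gamma\le1/100$, then for all $t$ and all $k\ge1$,

$$
\langle|x_t|^k\rangle\le c_k\gamma^{k/2},\qquad\langle e^{kx_t}\rangle\le e^{k^2\gamma/2},\tag{9}
$$

where $c_k$ depends only on $k$. A formal expansion takes this power counting for granted. We deduce it from Eq. (5) in Appendix A.

## The local linear regime

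In the notation of Ref. [3], let $\alpha\equiv a_0$, $f_t\equiv a_t-\alpha$, and

$$
\nu\equiv\frac{\sigma}{2\sqrt\alpha},\qquad\tau\equiv\frac1{\sigma\sqrt\alpha},\qquad C_t\equiv\nu e^{-|t|/\tau},\qquad\overline g_t\equiv\int C_{t-t'}\,g_{t'}\,dt'.\tag{10}
$$

Here $C$ is the Green function of $-\sigma^{-2}\partial_t^2+\alpha$ on the whole line. If $\phi$ solves $(-\sigma^{-2}\partial_t^2+a)\phi=j$ with Neumann conditions, Green's formula gives

$$
\phi_t=\overline j_t-(\overline{f\phi})_t+\tfrac12\sum_\pm e^{-|t-t_\pm|/\tau}\phi_{t_\pm}.\tag{11}
$$

## The perturbative expansion

Let $\Lambda$ and $\epsilon$ be numbers such that, throughout $I$,

$$
a_t\ge\alpha/\Lambda,\qquad|f_t|/\alpha\le\epsilon\,e^{|t|/(4\tau)},\qquad\sqrt\nu\le\epsilon,\qquad e^{-\ell/(4\tau)}\le\epsilon.\tag{12}
$$

Such numbers exist for every dataset. Small $\epsilon$ means small fluctuations, a MAP curve that varies little over a time $\tau$, and distant borders. For data drawn from the model, the scaling relation proved below gives $\Lambda=\mathcal O(1)$ and $\epsilon=\mathcal O(\sqrt\nu)$ in probability.

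Define the kernels

$$
J_t\equiv-\nu^2e^{-2|t|/\tau},\qquad K_{t,t'}\equiv\nu^3e^{-(|t|+|t-t'|+|t'|)/\tau},\tag{13}
$$

and their actions on the MAP curve,

$$
U_t\equiv\int J_{t'-t}\,f_{t'}\,dt',\qquad V_t\equiv\iint K_{t'-t,\,t''-t}\,f_{t'}f_{t''}\,dt'dt''.
$$

The theorem to be proved is the following. *For $\epsilon$ below a threshold depending only on $\Lambda$,*

$$
\operatorname{Var}x_0=\nu+\tfrac19\nu^2+U_0+V_0+\mathcal O(\nu\epsilon^3),\tag{14}
$$

$$
\langle x_0\rangle=-\frac\nu2-\frac\alpha2\Big[\,\overline U+\overline V-\overline{f\,(\overline U-U/\alpha)}\,\Big]_0+\mathcal O(\nu\epsilon^3),\tag{15}
$$

$$
\kappa_0=-\tfrac13\nu^2+\mathcal O(\nu\epsilon^3),\qquad\langle x_0^4\rangle=3\nu^2+\mathcal O(\nu\epsilon^3).\tag{16}
$$

*The implied constants depend only on $\Lambda$, and in particular not on $T$. Each higher moment is $\mathcal O(\nu^{5/2})$.*

These are Eqs. (10), (14), (16) and (B.2) of Ref. [3], with remainder $\mathcal O(\nu^{5/2})$ when $\epsilon=\mathcal O(\sqrt\nu)$. Appendix C confirms that the kernels defined there by integrals agree with Eq. (13).

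For the proof we take $\tau=1$, so that $\alpha C_t=\frac12e^{-|t|}$. Comparison with the constant coefficient $\alpha/\Lambda$ gives $\gamma\le2\nu\sqrt\Lambda\coth(T/\sqrt\Lambda)=\mathcal O(\nu)$, so Eq. (9) applies.

Put $\epsilon_t\equiv\epsilon e^{|t|/4}$. For $0\le k\le3$ we have

$$
\int\alpha C_{t-t'}\,\epsilon_{t'}^k\,dt'\le4\epsilon_t^k,\qquad e^{-|t-t_\pm|}\le e^{-k|t-t_\pm|/4}\le\epsilon_t^k.\tag{17}
$$

Thus the map $\phi\mapsto\overline{f\phi}$ gains a factor $\epsilon_t$ each time it is applied, up to the third power. The border term of Eq. (11) can be counted at any of these orders.

Apply Eq. (11) to $\phi=\Gamma_{\cdot,t'}$ and to $\phi=Pg$, whose sources are $\delta_{t'}$ and $(\alpha+f)g$. With $\eta_t\equiv\min(1,\epsilon_t)$, we obtain

$$
\Gamma_{t,t'}=C_{t-t'}+\mathcal O(\nu\eta_t),\qquad(Pg)_t=\alpha\overline g_t+\mathcal O(\eta_t\max|g|).\tag{18}
$$

Both bounds are trivial where $\epsilon_t>1$. The second shows that $P$, like $\alpha C$, preserves errors of size $\mathcal O(\eta_t)$.

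## Pure nonlinearities

By Eq. (9), Taylor's formula and Hölder's inequality, in every $L^k$ norm we have $x_t=\mathcal O(\sqrt\nu)$ and $z_t=\frac12(Px^2)_t+\mathcal O(\nu^{3/2})$. We may therefore drop $z_t$ from Eq. (5) at leading order. With $F=x_{t'}$ and $F=x_tx_{t'}^2$, this gives

$$
\langle x_tx_{t'}\rangle=\Gamma_{t,t'}+\mathcal O(\nu^{3/2}),\qquad\operatorname{Cov}[x_t^2,x_{t'}^2]=2\Gamma_{t,t'}^2+\mathcal O(\nu^{5/2}).\tag{19}
$$

In particular $\langle R(x_t)\rangle=\nu/2+\mathcal O(\nu\eta_t)$, and Eq. (6) gives $m_t=-\nu/2+\mathcal O(\nu\eta_t)$. Their sum is $\langle e^{x_t}-1\rangle=\mathcal O(\nu\eta_t)$. The last term of Eq. (7) is therefore $\mathcal O(\nu^2\eta_t)$. We write $\simeq$ for equality up to an error of this size.

Now insert Eq. (19) into Eqs. (7) and (8). Replace $P$ by $\alpha C$ and then $\Gamma$ by $C$ using Eq. (18), and extend the integrals to the line using Eq. (17):

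$$
\operatorname{Var}x_t-\Gamma_{t,t}\simeq\frac12\iint P_{t,t'}P_{t,t''}\Gamma_{t',t''}^2\,dt'dt''\simeq\frac{\nu^2}8\iint_{\mathbb R^2}e^{-|y|-|y'|-2|y-y'|}dy\,dy'=\frac{\nu^2}9,\tag{20}
$$

$$
\kappa_t\simeq-\int P_{t,t'}\Gamma_{t,t'}^2\,dt'\simeq-\frac{\nu^2}2\int_{\mathbb R}e^{-3|y|}dy=-\frac{\nu^2}3.\tag{21}
$$

In the double integral, the two quadrants with equal signs contribute $1/3$ each and the other two $1/9$ each.

It follows that $\langle x_t^2\rangle\simeq\Gamma_{t,t}+\frac{13}{36}\nu^2$ and $\langle x_t^3\rangle\simeq-\frac{11}6\nu^2$, while Eq. (19) gives $\langle x_t^4\rangle\simeq3\nu^2$. Hence

$$
\langle R(x_t)\rangle\simeq\tfrac12\Gamma_{t,t}+\big(\tfrac{13}{72}-\tfrac{11}{36}+\tfrac18\big)\nu^2=\tfrac12\Gamma_{t,t},
$$

and Eq. (6) becomes

$$
m_t\simeq-\frac12\int P_{t,t'}\,\Gamma_{t',t'}\,dt'.\tag{22}
$$

Since $\nu^2\eta_0\le\nu\epsilon^3$, Eq. (16) is proved. In Eqs. (20) and (22), the shape of the MAP curve enters only through the deterministic kernels $\Gamma$ and $P$.

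## Scaling relation

Before expanding these kernels, we determine the size of $\epsilon$ for data drawn from the model at a given $r_0$. Let $\nu_0$ and $\tau_0$ be the values of $\nu$ and $\tau$ at $\alpha=r_0$. We let $\nu_0\to0$ with $\sigma^2T$ bounded and $\ell\ge3\tau_0\ln(1/\nu_0)$. This includes the limit $r_0\to\infty$ at fixed volatility and window.

*In this limit $\alpha/r_0\to1$ in probability, and Eq. (12) holds with $\Lambda$ and $\epsilon/\sqrt\nu$ bounded in probability. Moreover, at fixed $t/\tau_0$,*

$$
\mathbb E[f_t^2\mid r_0]=2r_0^2\nu_0\Big(\frac{|t|}{\tau_0}-1+e^{-|t|/\tau_0}+o(1)\Big).\tag{23}
$$

These are Eqs. (12) and (13) of Ref. [3]. We set $f=0$ if no event occurs.

Take $\tau_0=1$, so that $\sigma^2=2\nu_0=1/r_0$. Write $b_t\equiv s_t-\ln r_0=\sqrt{2\nu_0}\,W_t-\nu_0t$ for the signal and $q\equiv s^*-\ln r_0$ for its estimate. Equation (2) reads

$$
-\ddot q+e^q=e^b+\xi,\qquad\xi\equiv2\nu_0\Big(\sum_i\delta_{t_i}-r\Big)+\nu_0(\delta_{t_-}-\delta_{t_+}).\tag{24}
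$$

Its linearization is $-\ddot h+h=b+\xi$, again with Neumann conditions. In the limit, the signal and the noise have spectral densities $2\nu_0/\omega^2$ and $2\nu_0$, and they are uncorrelated. Therefore

$$
\frac{\mathbb E(h_t-h_0)^2}{2\nu_0}\to\int_{\mathbb R}\frac{d\omega}{2\pi}\,\frac{|e^{i\omega t}-1|^2}{\omega^2(1+\omega^2)}=|t|-1+e^{-|t|}.\tag{25}
$$

Appendix B justifies this limit and bounds $q-h$ by the maximum principle, which completes the proof of the scaling relation.

## Shape corrections

We return to the units $\tau=1$. Substitute Eq. (11) into itself, once or twice, with $\phi=\Gamma_{\cdot,t'}$, and then set $t'=t$. Since $J_t=-C_t^2$ and $K_{t,t'}=C_tC_{t-t'}C_{t'}$, Eq. (17) gives

$$
g_t\equiv\Gamma_{t,t}-\nu=U_t+\mathcal O(\nu\epsilon_t^2),\qquad g_t=U_t+V_t+\mathcal O(\nu\epsilon_t^3).\tag{26}
$$

Together with Eq. (20), this proves Eq. (14).

For the mean, Eq. (22) reads $m\simeq-\nu/2-\frac12Pg$, and Eq. (11) gives

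$$
Pg=\alpha\overline g+\overline{f\,(g-Pg)}+\text{border term}.
$$

Both $g$ and $Pg$ are $\mathcal O(\nu\eta_t)$ by Eq. (18), so $Pg=\alpha\overline U+\mathcal O(\nu\epsilon_t^2)$. Inserting this on the right-hand side yields

$$
Pg=\alpha\,(\overline U+\overline V)+\overline{f\,(U-\alpha\overline U)}+\mathcal O(\nu\epsilon_t^3).
$$

This is Eq. (15), and the theorem is proved. ∎

## Discussion

The proof gives each correction to the variance a direct meaning. The term $\nu^2/9$ is the variance of $z$, which explains its positive sign. The shape terms come from inverting the Hessian at the MAP curve. By Eq. (13), the effective damping of Ref. [3] is simply the moving average $\tau^{-1}\int e^{-2|t|/\tau}a_t\,dt$.

The identities (6)–(8) hold for every MAP curve, and the coefficients of the expansion are local. Our remainder bound does depend on the lowest estimated rate in the window, through $\Lambda$. This is why we keep $\sigma^2T$ bounded in the scaling relation. We have not addressed the remarks of Ref. [3] on other priors.

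## Appendix A: Size of the fluctuations

The weight in Eq. (3) and its Riemann sum approximations are at most $\exp[-c\min_tR(x_t)]$, with $c=T\min a$. Under $\mathcal W$, the oscillation of the path has Gaussian tails. Hence all polynomials in $\max|x|$ and $e^{\max x}$ are integrable, uniformly over small shifts. This justifies Eq. (5) for every $F$ we use, and shows that the Riemann sum approximations of Eq. (3) converge.

We use two classical facts.

- Marginals and weak limits of log-concave laws are log-concave [10,11]. Since $R$ is convex, each $x_t$ therefore has a log-concave law.
- Borell's lemma [11]: if $X$ has a log-concave law and $\Pr(|X|>L)\le1/4$, then $\Pr(|X|>yL)\le3^{-y/2}$ for $y\ge1$. In particular its $k$th absolute moment is at most $c_kL^k$.

Take $F=e^{kx_t}$ with $k\ge0$ in Eq. (5). Since $z_t\ge0$, we get $\partial_k\ln\langle e^{kx_t}\rangle\le k\gamma$, which integrates to the second bound in Eq. (9). Choosing $k=\gamma^{-1/2}$ and using $y^+\le e^{y-1}$ gives $\langle x_t^+\rangle\le\sqrt\gamma$.

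Applying $-\sigma^{-2}\partial_t^2+a$ to Eq. (6) gives

$$
\ddot m_t=\sigma^2a_t\,\langle e^{x_t}-1\rangle,\qquad\dot m_{t_\pm}=0.\tag{A.1}
$$

Let $t$ minimize $m$. Then $\ddot m_t\ge0$, also if $t$ is a border point, and so $\langle e^{x_t}\rangle\ge1$. Consequently $\langle(e^{x_t}-1)^2\rangle\le e^{2\gamma}-1$. For $\gamma\le1/100$, Chebyshev's inequality gives $|e^{x_t}-1|\le3\sqrt\gamma$, and hence $|x_t|\le4\sqrt\gamma$, with probability at least $3/4$. Borell's lemma yields $\min m\ge-c\sqrt\gamma$.

At every time we now have $\langle|x_t|\rangle=2\langle x_t^+\rangle-m_t\le(2+c)\sqrt\gamma$. Markov's inequality and Borell's lemma give the first bound in Eq. (9).

## Appendix B: Accuracy of the linear smoother

In this appendix $\tau_0=1$, and $\mathcal O$ denotes a bound in every $L^k$ norm with respect to the signal and the events. Since $T=\mathcal O(1/\nu_0)$, the Brownian maximal inequality gives

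$$
M\equiv\max e^{|b_t|}=\mathcal O(1),\qquad B\equiv\max\frac{|b_t|}{1+|t|}=\mathcal O(\sqrt{\nu_0}).
$$

*The linear equation.* Let $N$ be the Neumann Green function of $1-\partial_t^2$. It has unit integral, both $N$ and $|\partial_tN|$ are at most $ce^{-|t-t'|}$, and $N\to\frac12e^{-|t-t'|}$ as $\ell\to\infty$. The error $d\equiv h-b$ is

$$
d_t=\int N_{t,t'}\,(b_{t'}-b_t+\xi_{t'})\,dt',\tag{B.1}
$$

and $\dot h_t$ is the same integral with $\partial_tN$ in place of $N$. Given $b$, the Poisson part of Eq. (B.1) is centered, with $k$th cumulant $(2\nu_0)^{k-1}\int N^ke^b$. For $k\ge2$ this is at most $c_kM\nu_0^{k/2}$ in modulus, and likewise with $\partial_tN$. Therefore $d_t$ and $\dot h_t$ are $\mathcal O(\sqrt{\nu_0})$, uniformly in $t$.

At fixed $t$, the drift and the border sources contribute $\mathcal O(\nu_0)$ to $h_t$. Also, $\mathbb Ee^{b_{t'}}$ is bounded on $I$ and tends to $1$ at fixed $t'$. Dominated convergence and Plancherel's formula now give Eq. (25).

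From $d_t=d_{t'}+\int_{t'}^t\dot h-(b_t-b_{t'})$, the maximum of $|d|$ on any unit interval is $\mathcal O(\sqrt{\nu_0})$. Summing high moments over the $\mathcal O(1/\nu_0)$ unit intervals gives

$$
\Delta\equiv\max|d_t|=\mathcal O(\nu_0^{2/5}),\qquad\max e^{-|t|/8}|d_t|=\mathcal O(\sqrt{\nu_0}).\tag{B.2}
$$

Let $E$ be the event that $n\ge1$ and $M\Delta\le1/4$. By Markov's inequality and $\Pr(n=0)\le\mathbb Ee^{-1/(2\nu_0M)}$, its complement has probability smaller than any power of $\nu_0$.

*The nonlinear equation.* On $E$, the difference $w\equiv q-h$ is twice continuously differentiable, because the source $\xi$ cancels. It satisfies

$$
\ddot w=e^b(e^{d+w}-1)-d,\qquad\dot w_{t_\pm}=0.\tag{B.3}
$$

Thus $e^{d+w}\le1+M\Delta$ at a maximum of $w$, and $e^{d+w}\ge1-M\Delta$ at a minimum. It follows that $|w|\le3M\Delta$ and $|q-b|\le4M\Delta\le1$. By the mean value theorem,

$$
|\ddot w-w|=|e^q-e^b-(q-b)|\le cM^2\Delta\,(|b|+M\Delta).
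$$

Integrating against $N$, we obtain on $E$

$$
\max\frac{|w_t|}{1+|t|}\le cM^2\Delta\,(B+M\Delta)=\mathcal O(\nu_0^{4/5}).\tag{B.4}
$$

*Conclusion.* Since $q=b+d+w$, on $E$ we have $\max e^{-|t|/8}|q_t|=\mathcal O(\sqrt{\nu_0})$ and $e^{|q|}\le eM$. Hence $\alpha/r_0=e^{q_0}$, $\nu/\nu_0$ and $\tau$ tend to $1$ in probability. We may take $\Lambda=e^2M^2$, and then $|f_t|/\alpha\le\Lambda|q_t-q_0|$. With the assumption on $\ell$, this proves the claim about Eq. (12).

At fixed $t$, Eq. (B.4) gives $f_t/r_0=e^{q_t}-e^{q_0}=h_t-h_0+\mathcal O(\nu_0^{4/5})$ on $E$. Outside $E$ a crude bound suffices. For $n\ge1$, integrating Eq. (24) gives $\int e^q=2\nu_0n$ and $|\dot q|\le2\nu_0(n+1)$. So, for small $\nu_0$,

$$
\max e^q\le\int(T^{-1}+|\dot q|)\,e^q\,dt\le(n+1)^2=\mathcal O(\nu_0^{-4}).
$$

By the Cauchy–Schwarz inequality, the complement of $E$ contributes negligibly to the second moments. Equation (23) thus follows from Eq. (25).

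## Appendix C: Comparison with the Langevin kernels

This appendix only matches notation and is not used in the proof. The kernels of Ref. [3] are

$$
J_t=-2\int_{\mathbb R}G_{-t,-u}\,C_{t,u}\,du,
$$

$$
K_{t,t'}=\iint_{\mathbb R^2}G_{-t,-u}\big(2G_{t-t',u-u'}C_{t',u'}+G_{-t',-u'}C_{t-t',u-u'}\big)\,du\,du'.
$$

The Fourier transforms in $t$ of $G_{t,u}$, $C_{t,u}$ and $C_t$ are respectively $e^{-pu}\mathbb 1_{u\ge0}$, $e^{-p|u|}/p$ and $1/p$, where $p=\alpha+\omega^2/\sigma^2$.

In $J$, assign $p_1,p_2$ to the two factors. The integral over $u$ gives $-2/[p_2(p_1+p_2)]$, whose symmetrization is $-1/(p_1p_2)$. Hence $J_t=-C_t^2$.

In $K$, assign $p_1,p_2,p_3$ to the factors depending on $t$, $t-t'$ and $t'$. The integrals over $u,u'$ give

$$
\frac1{p_1+p_3}\Big[\frac2{p_3(p_2+p_3)}+\frac1{p_2(p_2+p_3)}+\frac1{p_2(p_1+p_2)}\Big].\tag{C.1}
$$

Only the part of $K$ symmetric in $t,t'$ enters the expansion. Symmetrizing Eq. (C.1) in $p_1,p_3$ gives $1/(p_1p_2p_3)$, which corresponds to $C_tC_{t-t'}C_{t'}$, as in Eq. (13).
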